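# Exponentially Small Bias from Mixing Parallel and Sequential Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel federated learning (PFL) averages models that clients train side by side, and sequential federated learning (SFL) hands one model from client to client. On heterogeneous data, both have a bias proportional to the learning rate $\eta$, even for least squares. However, the two biases point in opposite directions. We ask how completely they can be made to cancel, using only local training and convex averaging of models. For strongly convex quadratic objectives, with fixed numbers of clients and local steps, we show that the optimal bias is $\exp(-\Theta(1/\eta))$. It is attained by a fixed communication topology that does not depend on the data. Consequently, with a constant learning rate and condition number $\kappa$, reaching error $\varepsilon$ takes $\Theta(\kappa\log^2(1/\varepsilon))$ communication steps, whereas the known guarantees for PFL and SFL require $\tilde O(1/\varepsilon)$. A second construction makes the total computation polylogarithmic in $1/\varepsilon$ as well.

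## 1 Introduction

In federated learning (FL), $M$ clients fit a common model, and each client takes $K$ gradient steps before it communicates. Their work can be combined in parallel, as in FedAvg (McMahan et al., 2017), or in sequence, as in cyclic weight transfer (Chang et al., 2018). Li and Lyu (2025) proved sharp bounds for SFL and showed that its heterogeneity term is smaller than that of PFL by a factor of $M$. They also compared the two methods on quadratic functions, where the winner depends on the clients' Hessians.

That comparison concerns the sizes of the two errors. Their directions are also related. Consider quadratic objectives with Hessians $H_m$, average Hessian $H$, and gradients $g_m$ at the optimum $x^*$. With $v=\frac1M H^{-1}\sum_m H_mg_m$, the limiting mean iterates satisfy

$$
x_{\rm PFL}-x^*=\frac{\eta(K-1)}2\,v+O(\eta^2),\qquad
x_{\rm SFL}-x^*=-\frac\eta2\,v+O(\eta^2). \tag{1}
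$$

A convex combination of the two methods therefore cancels the leading term. *How much of the bias can be removed by combining parallel and sequential training?*

Two difficulties arise beyond the leading term.

1. *Positivity.* Extrapolation cancels errors with negative weights, and model averaging has none. For splitting methods built from exact flows, positivity limits the order of accuracy to two (Sheng, 1989; Suzuki, 1991).
2. *Noncommutativity.* The bias at order $p$ involves exponentially many products of different Hessians. All must cancel, although the Hessians are unknown.

Our contributions are the following.

- We construct a topology whose bias is $\exp(-\Omega(1/\eta))$ on every strongly convex quadratic problem, in every dimension (Theorem 1).
- We reach error $\varepsilon$ with $\kappa\cdot\mathrm{poly}(M,K,\log(1/\varepsilon))$ client visits in total (Theorem 3).
- We prove that every scheme made of local training and averaging has worst-case error at least $\exp(-O(1/\eta))$ (Theorem 4). This determines the optimal number of communication steps up to a factor depending only on $M$ and $K$ (Corollary 5).

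## 2 Related Work

The closest topics are the bias of PFL, the convergence of SFL and random reshuffling, and hybrid topologies.

The fixed point of PFL on quadratics was studied by Pathak and Wainwright (2020) and Charles and Konečný (2021). Karimireddy et al. (2020) proved an $\Omega(R^{-2})$ lower bound on its objective gap after $R$ rounds, using quadratic functions. Recent work gives nearly tight rates under Hessian similarity (Patel et al., 2026) and the exact worst-case bias of parallel methods with a shared spectral filter (Wang, 2026). The first formula in (1) appears in Mangold et al. (2025). They reduce the bias to $O(\eta^2)$ by Richardson–Romberg extrapolation, which uses a negative weight.

For SFL, Li and Lyu (2025) obtain a heterogeneity term of order $1/(MR^2)$. The case $K=1$ is random reshuffling, whose first-order bias is known (Gürbüzbalaban et al., 2021). Its objective gap has a term of order $(MR)^{-2}$ on quadratics and under Lipschitz Hessians (Safran and Shamir, 2020; Li, 2026). Reversing the order in alternate passes improves other terms (Rajput et al., 2022), but no choice of permutations removes this one in the worst case (Cha et al., 2023). Shaw and Whalley (2025) obtain second-order bias by combining reversal with momentum.

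Hybrids of rings and stars were proposed by Lee et al. (2020), Zaccone et al. (2022) and Kamp et al. (2023). General mixing matrices were analyzed by Koloskova et al. (2020). We know of no earlier result in which the topology alone makes the bias smaller than every power of $\eta$. Control variates remove the bias entirely, but they change the local update (Karimireddy et al., 2020; Mishchenko et al., 2022).

Our proofs borrow three ideas. Matching noncommutative moments with positive weights is the idea of cubature on Wiener space (Lyons and Victoir, 2004). Obtaining a derivative by reweighting random paths is the likelihood-ratio method (Glynn, 1990). The lower bound follows the complex-analytic approach of Borwein et al. (1999).

## 3 Setup

*Notation.* We write $\|\cdot\|$ for Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

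*Problem formulation.* We minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$, with $M\ge2$. A *visit* to client $m$ consists of $K\ge2$ gradient steps on $F_m$, with a common learning rate $0<\eta\le1/L$. We denote this map by $T_m$.

*Update rule of an averaging scheme.* A scheme of *depth* $N$ starts from $x^{(0)}$ and runs for $N$ communication steps. In each step it performs finitely many visits simultaneously. Each visit starts from a convex combination of previously available models, and the output $x^{(N)}$ is a convex combination of all models.

The clients and weights may depend on numerical parameters, such as $M,K,N,\eta,\mu,L$, and on independent randomness. They may not otherwise depend on the objectives. PFL with $R$ rounds has depth $R$, and SFL has depth $MR$.

*Update rule of a topology.* Our upper bounds use time-invariant schemes. A *topology* has finitely many nodes $i$, each assigned to a client $m(i)$, together with a row-stochastic matrix $\Pi$ and a probability vector $\pi$. A client may host several nodes. All nodes start at $x^{(0)}$, and

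$$
x_i^{(r+1)}=T_{m(i)}\Big(\sum_j\Pi_{ij}x_j^{(r)}\Big),\qquad
x^{(N)}=\sum_i\pi_ix_i^{(N)}. \tag{2}
$$

The complete graph gives PFL. A directed ring gives SFL with a fixed order.

## 4 Convergence Analysis of Averaging Schemes

### 4.1 Assumptions

**Assumption 1.** Each $F_m$ is quadratic, with Hessian $\mu I\preceq H_m\preceq LI$, where $\mu>0$.

The Hessians need not commute or be close to each other. Let $x^*$ minimize $F$, and put $g_m=\nabla F_m(x^*)$ and $\kappa=L/\mu$.

**Assumption 2.** We have $\frac1M\sum_m\|g_m\|^2\le\zeta_*^2$ and $\|x^{(0)}-x^*\|\le D$.

Set $\Delta=D+\sqrt M\zeta_*/\mu$. A gradient step turns a distance $r$ from $x^*$ into at most $(1-\eta\mu)r+\eta\|g_m\|$. Hence every model stays in the ball of radius $\Delta$ around $x^*$.

*Stochasticity.* We use exact gradients to isolate heterogeneity. With unbiased stochastic gradients of variance at most $\sigma^2$, the means of the models follow the same recursion. A step turns a variance $V$ into at most $(1-\eta\mu)^2V+\eta^2\sigma^2$, and averaging does not increase the largest variance. Noise therefore adds at most $\eta\sigma^2/\mu$ to the mean squared error.

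### 4.2 Upper Bounds

**Theorem 1.** There is a number $\Gamma=O\big(KM^7(M+K)^6\big)$ with the following property. For every $\eta\le1/L$, there is a topology, depending only on $M$, $K$ and $\eta L$, such that under Assumptions 1 and 2, for all $N$,

$$
\|x^{(N)}-x^*\|\le 2\Delta e^{-\eta\mu KN}+\Gamma\Delta\exp\Big(-\frac1{\Gamma\eta L}\Big).
$$

*Proof sketch.* We first mix one PFL round with a forward and a backward SFL pass. The resulting block has an error of third order in $\eta$.

Moving weight between "do nothing" and "visit client $m$" adds a multiple of $1-T_m$ to the block. By spreading this change over about $t$ consecutive blocks, we reproduce $1-T_m$ to any prescribed order while moving only $O(t^{-1/2})$ weight. A third-order error can thus be cancelled by chains of total weight $O(t^{-3/2})$. These chains contain about $t$ blocks each, so they bring back only an $O(t^{-1/2})$ fraction of the error. The correction can therefore be iterated. A second-order error would give no such contraction, which is why the cancellation in (1) is needed. Appendix B.1 contains the full proof. ∎

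The first term is the optimization error, and the second is the bias. Balancing them gives the following rate.

**Corollary 2.** With $\eta=\min\{1/L,(\Gamma L\mu KN)^{-1/2}\}$, the topology of Theorem 1 satisfies

$$
\|x^{(N)}-x^*\|\le2\Gamma\Delta\exp\Big(-\sqrt{KN/(\Gamma\kappa)}\Big).
$$

*Proof.* If the second entry attains the minimum, the two exponents in Theorem 1 coincide. Otherwise the right side exceeds $\Delta$. ∎

This topology has a very large number of nodes. A smaller one suffices if we accept a higher power of the logarithm in the depth.

**Theorem 3.** For every $\varepsilon\in(0,1/2)$, there are a learning rate and a topology with $\mathrm{poly}(M,K,\log(1/\varepsilon))$ nodes such that, under Assumptions 1 and 2, the error is at most $\varepsilon\Delta$ after $\kappa\cdot\mathrm{poly}(M,K,\log(1/\varepsilon))$ steps.

*Proof.* See Appendix B.2. ∎

### 4.3 Lower Bounds

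**Theorem 4.** Let $M\ge4$, $\kappa\ge4$ and $D\ge\zeta_*/L$. For every averaging scheme of depth $N$ and learning rate $\eta\le1/L$, some problem in dimension $M+1$ satisfies Assumptions 1 and 2 and has

$$
\mathbb E\|x^{(N)}-x^*\|\ge c\left(De^{-2\eta\mu KN}+\frac{\zeta_*}{L}(\eta L)^4\exp\Big(-\frac{C}{\eta LMK^2}\Big)\right).
$$

*Proof sketch.* One coordinate of the error measures a generating function of the autocorrelation of the client sequence. Each client is used $K$ times in a row, so this function is large at a certain point of the unit disk. Analyticity then limits how small it can be on the interval corresponding to admissible curvatures. Appendix C contains the full proof. ∎

**Corollary 5.** Let $M\ge4$, $\kappa\ge4$, $D=\zeta_*/\mu>0$ and $\varepsilon\le(\kappa MK)^{-C}$. Let $N(\varepsilon)$ be the least depth at which some averaging scheme guarantees expected error at most $\varepsilon D$ under Assumptions 1 and 2. Then

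$$
c\,MK\,\kappa\log^2\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ C\,M^7(M+K)^6\,\kappa\log^2\frac1\varepsilon .
$$

*Proof.* The upper bound follows from Corollary 2. For the lower bound, put $s=\sqrt{N/(\kappa MK)}$. If $\eta L\le1/(MK^2s)$, the first term in Theorem 4 is at least $De^{-2s}$. Otherwise the second is at least $D\kappa^{-1}(MK^2)^{-4}e^{-(C+4)s}$. In both cases, error $\varepsilon D$ requires $s\ge c\log(1/\varepsilon)$. ∎

*Key points and limitations.* The dependence of the depth on $\kappa$ and $\varepsilon$ is sharp. A polynomial gap in $M$ and $K$ remains, and the constructions are too large for practical use. The lower bound assumes one constant learning rate, as do those of Li and Lyu (2025).

Assumption 1 cannot be weakened to smoothness and strong convexity. For even $M$, give half of the clients each sign in

$$
F_m(a,b)=\tfrac12\big(a^2+b^2+(a-b)_+^2+(-a-b)_+^2\big)\pm a ,
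$$

and start from $(0,1)$. The optimum is $0$. For $\eta\le1/3$ and $b\ge0$, a step satisfies $b^+\ge(1-2\eta)b+\eta|a|$ and $|a|+|a^+|\ge\eta$. The last two steps of any visit thus force $b\ge\eta^2/3$, and averaging preserves this inequality.

## 5 Comparison with PFL and SFL

Table 1 shows the dependence on $\eta$ and $\varepsilon$ for quadratic objectives with exact gradients.

| Method | Weights | Worst-case bias | Depth for error $\varepsilon$ |
|---|---|---|---|
| PFL | convex | $\Theta(\eta)$ | $\tilde O(1/\varepsilon)$ |
| SFL | convex | $\Theta(\eta)$ | $\tilde O(1/\varepsilon)$ |
| Extrapolated PFL (Mangold et al., 2025) | signed | $O(\eta^2)$ | $\tilde O(\varepsilon^{-1/2})$ |
| Best averaging scheme (this paper) | convex | $e^{-\Theta(1/\eta)}$ | $\Theta(\log^2(1/\varepsilon))$ |

*Table 1: Error is distance to the optimum. All other parameters are fixed.*

The gain comes from the discreteness of the local steps. If $\eta K$ is fixed and $K\to\infty$, visits become gradient flows, and the negative term in (1) disappears. Accordingly, the exponent $1/(\eta LMK^2)$ in Theorem 4 tends to zero.

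## 6 Conclusion

On quadratic objectives, local training and model averaging can make the heterogeneity bias exponentially small in $1/\eta$, and no smaller. The optimal depth is $\Theta(\kappa\log^2(1/\varepsilon))$ for fixed $M$ and $K$. It remains open whether the factor $MK$ in the lower bound is attainable, and whether varying learning rates permit linear convergence.

## Appendix A. Notation and the Basic Mixture

A word $w=m_1\cdots m_n$ has length $|w|=n$ and represents $T_w=T_{m_1}\cdots T_{m_n}$. The empty word represents $1$. We treat the $T_m$ as noncommuting variables and write $Y=\sum_wY_wT_w$. Inequalities and absolute values refer to the coefficients $Y_w$.

A *mixture* $P$ has nonnegative coefficients summing to one. It acts on models by $P(x)=\sum_wP_wT_w(x)$, which is a nonexpansive affine map.

Introduce noncommuting variables $A_m$ through

$$
T_m=(1-A_m/K)^K,\qquad S=\sum_mA_m .
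$$

Given an integer $p\ge3$, write $Y\equiv Y'$ if the expansions in the $A_m$ agree through degree $p$. The constant term of the expansion of $Y$ is $\sum_wY_w$.

For a particular problem, represent $x$ by $(x-x^*,1)$ and substitute

$$
A_m=\eta K\begin{pmatrix}H_m&g_m\\0&0\end{pmatrix}.
$$

Then $T_m$ is the visit map. The optimum is $o=(0,1)$, and $So=0$ because $\sum_mg_m=0$. Put $G=\max_m\|g_m\|\le\mu\Delta$.

Let $W=\frac12(T_1\cdots T_M+T_M\cdots T_1)$. Through degree two,

$$
\sum_mT_m=M-S+\frac{K-1}{2K}\sum_mA_m^2+\cdots,\qquad
W=1-S+\frac{S^2}2-\frac1{2K}\sum_mA_m^2+\cdots .
$$

The expansion of $W$ also holds for the average over all client orders. Solving the corresponding fixed-point equations gives (1). The terms $\sum_mA_m^2$ cancel in the mixture

$$
B=\frac{1+\sum_mT_m+(K-1)W}{M+K}
=1-\frac{K}{M+K}S+\frac{K-1}{2(M+K)}S^2+E, \tag{3}
$$

where $E$ contains only terms of degree at least three.

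For integers $p\ge3$ and $t\ge1$, define

$$
\theta=\frac1{2(M+K)},\quad \xi=\frac{M}{\theta\sqrt t},\quad \gamma=\frac1{pt},\quad \Lambda=\frac{2M}\gamma,\quad
\|Y\|_\Lambda=\sum_w|Y_w|e^{|w|/\Lambda}.
$$

This norm is multiplicative on polynomials with nonnegative coefficients. Also, $\|B\|_\Lambda\le e^{\gamma/2}\le1+\gamma$.

## Appendix B. Proofs of the Upper Bounds

The proofs use two lemmas from Appendix B.3. Lemma 7 provides a polynomial $\beta$ and a correction $\hat E(P)\equiv E$ with $|\hat E(P)|\le\beta(P)$. Lemma 8 turns a mixture into a topology.

### B.1 Proof of Theorem 1

Choose $t=\lceil C(M/\theta)^6\rceil$, with $C$ large enough that Lemma 7 gives

$$
\beta(1+\gamma)\le\tfrac14,\qquad \beta'(1+\gamma)\le\tfrac14
$$

for every $p\ge3$. Set

$$
\Gamma_0=2eMKt,\qquad \Gamma=30\Gamma_0,\qquad p=\lfloor1/(\Gamma_0\eta L)\rfloor .
$$

If $p<3$, the claimed bound exceeds $\Delta$ and holds for any topology. Assume $p\ge3$, and note that $\Lambda\eta KL\le1/e$.

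Define $P_0=B$ and

$$
P_{k+1}=\tfrac12B+\big(\tfrac12-\beta(1)\big)+\beta(P_k)-\tfrac12\hat E(P_k). \tag{4}
$$

*Positivity and length.* We show by induction that $P_k$ is a mixture with $P_k\ge B/2$ and $\|P_k\|_\Lambda\le1+\gamma$. By Lemma 7,

$$
0\le\beta(P_k)-\tfrac12\hat E(P_k)\le\tfrac32\beta(P_k).
$$

The coefficients of $\hat E(P_k)$ sum to zero, since $E$ has no constant term. Hence $P_{k+1}$ is a mixture and $P_{k+1}\ge B/2$. Summing its coefficients against the nonnegative weights $e^{|w|/\Lambda}-1$ gives

$$
\|P_{k+1}\|_\Lambda-1\le\frac\gamma2+\frac32\big(\beta(1+\gamma)-\beta(1)\big)\le\frac\gamma2+\frac{3\gamma}8\le\gamma .
$$

*Contraction of the error.* Let $\epsilon_k=\|P_k(x^*)-x^*\|$. Words in $B$ contain at most $MK$ gradient steps, so $\epsilon_0\le MK\eta G\le G/L$. By (4),

$$
(P_{k+1}-1)o=\tfrac12\big(B-1-\hat E(P_k)\big)o+\big(\beta(P_k)-\beta(1)\big)o .
$$

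Nonexpansiveness gives $\|P_k^u(x^*)-x^*\|\le u\epsilon_k$. The second term therefore has norm at most $\beta'(1)\epsilon_k$. Bounding the first term by (7), we obtain

$$
\epsilon_{k+1}\le2e^{-p}G/L+\epsilon_k/4,\qquad\text{so}\qquad \epsilon_p\le4e^{-p}G/L .
$$

The mixture $P_p$ has finite support. Since $P_p\ge B/2$, its nonempty words have total weight at least $3/8$. Apply Lemma 8 to $P_p$, and write $z=1/(\Gamma_0\eta L)$. The bias term is at most

$$
\frac{11e^{-p}\Delta}{\eta L}\le30\Gamma_0\Delta\,ze^{-z}\le\Gamma\Delta e^{-z/2}\le\Gamma\Delta e^{-1/(\Gamma\eta L)}. \qquad∎
$$

### B.2 Proof of Theorem 3

We replace the recursion (4) by a geometric series. Choose $t=\lceil Cp^2(M/\theta)^6\rceil$, so that Lemma 7 gives $\beta(1+\gamma)\le\gamma/2$. Put $\rho=1/(1+\gamma)$, $\eta=1/(e\Lambda KL)$ and $\hat E=\hat E(B)$. Define

$$
P=\Big(\sum_{u\ge0}\rho^uB^u\Big)(1-\rho-\rho\hat E)
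=\psi(B)+\rho\Big(\sum_{u\ge0}\rho^uB^u\Big)\big(\beta(B)-\hat E\big), \tag{5}
$$

where $\psi(z)=(1-\rho-\rho\beta(z))/(1-\rho z)$.

*Positivity and error.* Writing $\beta_j$ for the coefficients of $\beta$, the coefficients of $\psi$ are

$$
\psi_u=\rho^u\Big(1-\rho-\rho\sum_{j\le u}\beta_j\rho^{-j}\Big)\ge\tfrac12(1-\rho)\rho^u .
$$

Thus $P$ is a mixture. Its nonempty words have weight at least $\frac\rho2\cdot\frac34\ge\frac3{16}$. Moreover,

$$
(P-1)o=\rho\sum_{u\ge0}\rho^uB^u(B-1-\hat E)o .
$$

The vector $(B-1-\hat E)o$ has last coordinate zero, and $B$ does not increase the norm of such vectors. By (7), $\|P(x^*)-x^*\|\le4e^{-p}G/(\gamma L)$.

*Size.* We build a network for $P$, in the sense of Lemma 8, with $\mathrm{poly}(M,K,p)$ edges. Let $y$ be a polynomial with nonnegative coefficients. Say that a network with two inputs and two outputs *realizes* $(Y,y)$ if its matrix of path sums is

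$$
\frac12\begin{pmatrix}y(B)+Y&y(B)-Y\\y(B)-Y&y(B)+Y\end{pmatrix}.
$$

Series connection multiplies pairs componentwise, and parallel connection adds them. A scalar pair $(\phi,r)$ with $|\phi|\le r$ needs four edges. We now follow the constructions of Lemmas 6 and 7.

- Consider the pair $(\operatorname{Im}Z_s,\chi_s)$ with $U,V=B_m^\pm$. For each input, use $n$ layers. Each layer selects $1$, $U$ or $V$, with weights $1-s^2/n$, $(s^2+1)/n$ and $(s^2+1)/n$. Record the numbers $j,k$ of selections of $U,V$. Then finish with the scalar pair $(\phi,1)$, where
$$
\phi=\frac{\operatorname{Im}\big[(s^2+\mathrm is)^j(s^2-\mathrm is)^k\big]}{(s^2+1)^{j+k}}\in[-1,1].
$$
This takes $O(n^3)$ copies of $B_m^\pm$, each with $O(M)$ edges.
- The pairs $(\hat X_m,q/\theta)$ and $(\hat A_m,a)$ follow by polynomially many sums and products of these networks.
- Each word in $B$ is a product of at most $MK$ factors $1-A_m/K$. A grid recording the position and the degree extracts degrees $3,\dots,p$. Substituting the networks for $(\hat A_m,a)$ realizes $(\hat E,\beta)$.

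An off-diagonal entry of the last network gives $\frac12(\beta(B)-\hat E)$. The geometric series in (5) is a loop. The coefficients of $\psi$ are geometric beyond degree $\deg\beta\le p^2n$, so $\psi(B)$ needs a path of polynomial length followed by a loop. Since $n=p^2t$, the size claim follows.

Lemma 8 with $N=\lceil e\Lambda\kappa p\rceil$ now gives error at most $\mathrm{poly}(M,K,p)e^{-p}\Delta$. Taking $p=\lceil C\log(MK/\varepsilon)\rceil$ completes the proof. ∎

### B.3 Helpful Lemmas for the Upper Bounds

**Lemma 6.** There are a real noncommutative polynomial $Q(U,V)$ and a polynomial $q(z)$ with nonnegative coefficients such that:

1. $|Q(U,V)|\le q(U+V)$, coefficientwise in $U,V$.
2. If $U+V-1$ and $U-V$ are polynomials in the $A_m$ without constant terms, then $Q(U,V)\equiv U-V$.
3. $q(1+\gamma)\le C/\sqrt t$ and $q'(1+\gamma)\le C\sqrt t$.

*Proof.* Put $n=p^2t$. For real $s$ with $|s|\le\sqrt n$, define

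$$
Z_s=\Big(1-\frac{s^2}n+\frac{s^2+\mathrm is}{n}U+\frac{s^2-\mathrm is}{n}V\Big)^n,\qquad
\chi_s(z)=\Big(1-\frac{s^2}n+\frac{s^2+1}{n}z\Big)^n .
$$

Since $|s^2\pm\mathrm is|\le s^2+1$, we have $|Z_s|\le\chi_s(U+V)$. Also,

$$
\chi_s(1+\gamma)\le e^{2+\gamma s^2},\qquad \chi_s'(1+\gamma)\le(s^2+1)e^{2+\gamma s^2}. \tag{6}
$$

Under the hypothesis of part 2,

$$
Z_s\equiv\sum_{j=0}^p\binom nj n^{-j}\big(s^2(U+V-1)+\mathrm is(U-V)\big)^j .
$$

The right side has degree at most $2p$ in $s$, and its derivative at zero is $\mathrm i(U-V)$.

Let $k\in\{p,p+1\}$ be odd, let $\mathcal T_k$ be the Chebyshev polynomial, and set

$$
J(y)=(1-y^2)^p\Big(\frac{\mathcal T_k(y)}{ky}\Big)^2 .
$$

This is an even polynomial of degree at most $4p$, with $J(0)=1$. Because $|\mathcal T_k(y)|\le\min\{1,k|y|\}$ on $[-1,1]$,

$$
0\le J(s/\sqrt n)\le e^{-\gamma s^2}\min\{1,t/s^2\}.
$$

The interpolation formula of Riesz (1914) expresses the derivative at zero of a trigonometric polynomial of degree at most $\ell$ as a fixed combination of $2\ell$ of its values. The absolute values of the coefficients sum to $\ell$. Apply it to $f(\sin\vartheta)$ with $\ell=6p$. We obtain points $y_j\in[-1,1]$ and reals $c_j$ with $\sum_j|c_j|=6p$, such that $f'(0)=\sum_jc_jf(y_j)$ whenever $\deg f\le6p$.

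With $s_j=\sqrt n\,y_j$, define

$$
Q=\frac1{\sqrt n}\sum_jc_jJ(y_j)\operatorname{Im}Z_{s_j},\qquad
q=\frac1{\sqrt n}\sum_j|c_j|J(y_j)\chi_{s_j}.
$$

Part 1 follows from $|Z_s|\le\chi_s(U+V)$. For part 2, apply the interpolation formula to each coefficient of $J(y)Z_{\sqrt n y}$ of degree at most $p$ in the $A_m$. Finally, (6) and the bound on $J$ give $q(1+\gamma)\le6e^2/\sqrt t$ and $q'(1+\gamma)\le6e^2(t+1)/\sqrt t$. ∎

**Lemma 7.** Suppose that $\xi$ is at most a sufficiently small absolute constant. There is a polynomial $\beta$ with nonnegative coefficients satisfying

$$
\beta(1+\gamma)\le C\xi^3\le1,\qquad\beta'(1+\gamma)\le C\xi^3t,
$$

with the following property. For each finitely supported mixture $P\ge B/2$, there is a polynomial $\hat E(P)$ in the $T_m$ such that $\hat E(P)\equiv E$ and $|\hat E(P)|\le\beta(P)$. If also $\|P\|_\Lambda\le1+\gamma$ and $\Lambda\eta KL\le1/e$, then

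$$
\big\|\big(B-1-\hat E(P)\big)o\big\|\le4e^{-p}G/L. \tag{7}
$$

*Proof.* Let $X_m=1-T_m$. Since $P\ge B/2\ge\theta(1+T_m)$, the polynomials $P_m^\pm=\frac12(P\pm\theta X_m)$ are nonnegative. Their sum is $P$ and their difference is $\theta X_m$. Lemma 6 gives

$$
\hat X_m:=\theta^{-1}Q(P_m^+,P_m^-)\equiv X_m,\qquad|\hat X_m|\le q(P)/\theta .
$$

As a formal series, $A_m=K\big(1-(1-X_m)^{1/K}\big)=\sum_{j\ge1}d_jX_m^j$, where $d_j=\frac1{j!}\prod_{i=1}^{j-1}(i-1/K)\in[0,1]$. Therefore

$$
\hat A_m:=\sum_{j=1}^pd_j\hat X_m^j\equiv A_m,\qquad|\hat A_m|\le a(P),\qquad\text{where }a=\sum_{j=1}^p(q/\theta)^j .
$$

In the expansion of $B$ in the $A_m$, the absolute values of the degree-$j$ coefficients sum to

$$
b_j=\sum_wB_w\binom{K|w|}{j}K^{-j}\le M^j .
$$

Define $\hat E(P)$ by substituting $\hat A_m$ for $A_m$ in the terms of $E$ of degree at most $p$. Then $\hat E(P)\equiv E$ and $|\hat E(P)|\le\beta(P)$, where $\beta=\sum_{j=3}^pb_ja^j$.

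At $1+\gamma$, Lemma 6 gives $Ma\le C\xi\le1/2$ and $Ma'\le C\xi t$. Summing geometric series proves the bounds on $\beta$ and $\beta'$.

For (7), put $Y=B-1-\hat E(P)$, so that $\|Y\|_\Lambda\le4$. By (3), its terms through degree $p$ form a combination of $S$ and $S^2$, which annihilate $o$. In $T_w$, the absolute values of the degree-$j$ coefficients sum to at most $|w|^j/j!\le\Lambda^je^{|w|/\Lambda}$. A monomial of degree $j\ge1$ sends $o$ to a vector of norm at most $(\eta KL)^jG/L$. Hence

$$
\|Yo\|\le\frac{4G}L\sum_{j>p}(\Lambda\eta KL)^j\le\frac{4G}Le^{-p}. \qquad∎
$$

A *network* is a finite directed graph with a source, a sink and nonnegative edge weights, in which some edges are labeled by clients. Each walk from source to sink contributes the product of its weights times $T_w$, where $w$ lists its labels. The network *represents* the sum of these contributions. Every finitely supported mixture is represented by a network of disjoint paths.

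**Lemma 8.** Suppose a network represents a mixture $P$ whose nonempty words have total weight $\nu>0$. Then there is a topology, with at most one node per labeled edge, such that

$$
\|x^{(N)}-x^*\|\le2\Delta e^{-\eta\mu KN}+\frac{\|P(x^*)-x^*\|}{\nu\eta\mu}.
$$

*Proof.* Discard everything that lies on no walk of positive weight from source to sink. Let $h(v)$ be the total weight of walks from vertex $v$ to the sink. Take an edge $v\to v'$ with probability equal to its weight times $h(v')/h(v)$. This Markov chain emits a word with law $P$.

Restart the chain whenever it reaches the sink, and observe only its labeled edges. The observed process is a Markov chain. Let $\pi$ be its initial law and $\Pi$ its transition matrix. Since visits are affine, (2) gives

$$
x^{(N)}=\mathbb E\,T_{m_1}\cdots T_{m_N}(x^{(0)}),
$$

where $m_1m_2\cdots$ is a concatenation of independent words with law $P$.

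The map $P$ is a contraction with factor at most $1-\nu\eta\mu$. Its fixed point $\bar x$ lies in the ball of radius $\Delta$ around $x^*$, and

$$
\|\bar x-x^*\|\le\|P(x^*)-x^*\|/(\nu\eta\mu).
$$

Write $\bar x=P^j(\bar x)$ using the first $j$ random words. As $j\to\infty$, their concatenation begins with $m_1\cdots m_N$ with probability tending to one. The remaining visits map $\bar x$ into the same ball. Thus $\|x^{(N)}-\bar x\|\le2\Delta(1-\eta\mu)^{KN}$. ∎

## Appendix C. Proof of the Lower Bound

Visits are affine, so the mean output of the scheme is $P(x^{(0)})$ for a mixture $P$ on words of length at most $N$. This mixture does not depend on the objectives. By Jensen's inequality, it suffices to bound the error of the mean. Below, expectations are over a word $w$ with law $P$.

### C.1 The Objective Functions

Choose unit vectors $u_1,\dots,u_M\in\mathbb R^{M-1}$ with sum zero and pairwise inner products $-1/(M-1)$. For $\lambda\in[L/2,3L/4]$ and $\delta\in[0,L/4]$, define

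$$
F_m(a,b,b')=\frac\lambda2\|a\|^2+\frac L4b^2+\frac\mu2b'^2+(\zeta_*+\delta b)\langle u_m,a\rangle,
\qquad x^{(0)}=(0,0,D).
$$

Assumptions 1 and 2 hold with $x^*=0$. The last coordinate of the output is at least $D(1-\eta\mu)^{KN}\ge De^{-2\eta\mu KN}$, which gives the first term of the theorem. If the empty word has weight at least $1/2$, this coordinate is at least $D/2\ge\zeta_*/(2L)$, and we are done. Assume from now on that its weight is less than $1/2$.

Number the gradient steps of $w$ by $i=0,1,\dots$, beginning with the last one executed. Let $v_i=u_m$ if step $i$ belongs to client $m$, and let $v_i=0$ for $i\ge K|w|$. Put $\alpha=\eta L$ and $y=\sqrt{1-\alpha/2}$.

In the coordinates $(a,b)$, the output is

$$
-\eta\,\mathbb E\sum_{j<K|w|}(I-\eta H_{(0)})\cdots(I-\eta H_{(j-1)})\,g_{(j)},
$$

where $(i)$ denotes the client at step $i$. Its term of order $k$ in $\delta$ has norm at most

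$$
\eta\zeta_*\sum_{j\ge k}\binom jk(\eta\delta)^k(1-\alpha/2)^{j-k}=\frac{2\zeta_*}L\Big(\frac{2\delta}L\Big)^k .
$$

The coordinate $b$ has no term of order zero. Its term of order one is $\zeta_*\delta\,\Psi(\lambda)/L^2$, where

$$
\Psi(\lambda)=\alpha^2\,\mathbb E\sum_{i<j}y^{2i}(1-\eta\lambda)^{j-i-1}\langle v_i,v_j\rangle .
$$

Thus $|\Psi|\le4$, and the higher orders contribute at most $16\zeta_*\delta^2/L^3$. Choosing $\delta=L|\Psi(\lambda)|/32$ gives

$$
|b|\ge\frac{\zeta_*}{64L}\Psi(\lambda)^2. \tag{8}
$$

### C.2 The Autocorrelation of the Client Sequence

Define

$$
r_\tau=\mathbb E\sum_i\langle y^iv_i,y^{i+\tau}v_{i+\tau}\rangle,\qquad
f(z)=1+\frac2{r_0}\sum_{\tau\ge1}r_\tau z^\tau .
$$

Here $r_0\ge1/2$, and $f$ is a polynomial. On the unit circle, $\operatorname{Re}f(z)=r_0^{-1}\mathbb E\|\sum_iy^iv_iz^i\|^2$. Hence $\operatorname{Re}f\ge0$ throughout the unit disk.

For $\omega=1-\eta\lambda$, we have $\Psi(\lambda)=\frac{\alpha^2r_0}{2\omega}\big(f(\omega/y)-1\big)$. Therefore

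$$
\max_\lambda|\Psi(\lambda)|\ge\frac{\alpha^2}4\max_{z\in\mathcal I}|f(z)-1|,\qquad
\mathcal I=\Big[\frac{1-3\alpha/4}y,\ y\Big]. \tag{9}
$$

Now take any $\omega\in(0,y^2]$ such that $\varrho:=1-\omega^{K-1}\ge3/M$. If exactly $k$ higher-numbered steps belong to the same visit as step $i$, then

$$
\sum_{\tau\ge1}\omega^\tau\langle v_i,v_{i+\tau}\rangle
\ge\sum_{\tau=1}^k\omega^\tau-\frac1{M-1}\sum_{\tau>k}\omega^\tau
=\frac\omega{1-\omega}\Big(1-\frac M{M-1}\omega^k\Big).
$$

Within a visit, this lower bound and the weight $y^{2i}$ both decrease with $i$. By Chebyshev's sum inequality, the weighted average of the bound is at least its plain average. Convexity gives $\frac1K\sum_{k<K}\omega^k\le1-\varrho/2$, and

$$
1-\frac M{M-1}\Big(1-\frac\varrho2\Big)=\frac{M\varrho/2-1}{M-1}\ge\frac\varrho6 .
$$

Summing over visits and taking expectations yields

$$
f(\omega/y)-1\ge\frac{\omega\varrho}{3(1-\omega)}=\frac13\sum_{k=1}^{K-1}\omega^k. \tag{10}
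$$

### C.3 Transfer to the Admissible Interval

Define $\omega_0\in(0,1)$ by $\omega_0^{K-1}=1-3/M\ge1/4$. If $\omega_0\ge y^2$, then (10) with $\omega=y^2$ gives $f(y)-1\ge1/6$. Since $y\in\mathcal I$, the theorem follows from (8) and (9).

Otherwise, let $z_0=\omega_0/y<y$. Then

$$
f(z_0)-1\ge\frac{K-1}{12},\qquad 1-z_0\le-\log\omega_0\le\frac6{M(K-1)} .
$$

The function $\varphi=(f-1)/(f+1)$ is analytic on the disk and satisfies

$$
|\varphi|\le\min\{1,|f-1|\},\qquad\log\frac1{\varphi(z_0)}\le\frac{24}{K-1}.
$$

The interval $\mathcal I$ has length at least $\alpha/4$ and lies in $[1-3\alpha/4,\,1-\alpha/4]$. Let $z_1$ be its midpoint. The disk automorphism $\Phi(z)=(z-z_1)/(1-z_1z)$ maps $\mathcal I$ onto an interval containing $[-1/12,1/12]$. Since $1-z_1\le3(1-z_0)$,

$$
1-\Phi(z_0)^2=\frac{(1-z_0^2)(1-z_1^2)}{(1-z_0z_1)^2}\ge\frac{\alpha}{64(1-z_0)}\ge c\,\alpha MK .
$$

Let $h(z)$ be the harmonic measure of $[-1/12,1/12]$ in the disk slit along that segment, with $h=1$ on the segment. It is bounded below by a positive absolute constant on $|z|\le1/2$. Comparison with $\log(1/|z|)$ on the remaining annulus gives $h(z)\ge c(1-|z|^2)$.

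The two-constants theorem (Ransford, 1995) states that an analytic function bounded by $1$ on the disk, and by $\epsilon\le1$ on the segment, has modulus at most $\epsilon^{h(z)}$ at $z$. Applying it to $\varphi\circ\Phi^{-1}$ at $\Phi(z_0)$ gives

$$
\max_{\mathcal I}|f-1|\ge\max_{\mathcal I}|\varphi|
\ge\varphi(z_0)^{1/h(\Phi(z_0))}\ge\exp\Big(-\frac C{\alpha MK^2}\Big).
$$

Together with (8) and (9), this proves Theorem 4. ∎
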